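# The Energy Cost of a Bit of Precision in Over-the-Air Aggregation with Silent Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-bit over-the-air computation (M-AirComp) adds gradients by superposing standard QAM symbols, and it silences devices whose channels are weak. Two difficulties arise at high precision: (i) the energy of its linear receiver design grows exponentially with the number of reliable bits, and (ii) the server does not know who has transmitted. We ask how much energy any scheme needs under this silencing rule to deliver one entry of the aggregate with mean-squared error $D$. Among schemes that use asymptotically less spectrum than orthogonal digital access, the minimum received energy per device is $(12+o(1))\ln(1/D)$ times the noise variance. This is twice the classical limit for a single link. It is attained with about $3\ln(1/D)$ real channel uses for any number of devices, and a 16-QAM code with one refinement symbol comes within 0.03 dB of it. For unlimited spectrum, we determine the asymptotic minimum energy for every number of devices. The lower bounds allow arbitrary nonlinear, randomized and device-dependent encoders.

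## I. Introduction

In federated learning (FL), a server repeatedly needs the sum of updates held by many battery-powered devices. Over-the-air computation (AirComp) lets the wireless channel form this sum, so the spectrum cost need not grow with the number $K$ of devices. Li et al. [1] proposed M-AirComp, which does this with the QAM constellations of commercial radios. To save energy, a device sends a gradient entry only if the sub-channel carrying it is strong enough.

That work optimizes the energy of a given transceiver, and it leaves open what precision itself must cost. Its receiver is linear, so each further reliable bit multiplies the energy by four. Histogram signaling makes the error decay exponentially in the energy [2], [3], but each further bit then doubles the bandwidth. For a single transmitter that is never silent, Burnashev [4] showed that error $D$ costs energy $(6+o(1))\ln(1/D)$, in units of the noise variance.

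We therefore ask: *when weak devices stay silent, what is the least energy per bit of precision, and can ordinary QAM attain it?*

A heuristic suggests the answer. Accuracy $\sqrt D$ calls for about $D^{-1/2}$ codewords. Noise that resembles half of a codeword makes the server count one device too many or too few. For a codeword of energy $E$, this has probability about $e^{-E/8}$. Setting $D^{-1/2}e^{-E/8}=D$ gives $E=12L$, where
$$L=\ln(1/D).$$
We prove that this value is correct. Our contributions are as follows.

- We design a lattice-coded M-AirComp whose energy and number of channel uses approach $12L$ and $3L$. Its estimate is unbiased for every input, every active set and every $K$.
- We prove that every scheme with $o(KL)$ channel uses needs energy $(12-o(1))L$. A bit of precision thus costs $E_b/N_0=12\ln 2$, or 9.20 dB.
- For unlimited spectrum, we show that the minimum energy is $\big(\sqrt{3L}+\sqrt{2L+\min\{2\ln K,L\}}\big)^2+O(\sqrt L)$, uniformly in $K$. Telling the server only how many devices are active saves at least a third of it.

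Section II sets up the model and Section III presents the code. Section IV solves the energy minimization problem, and Section V evaluates the constants. Section VI discusses earlier work and Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries of M-AirComp

### A. Truncated Channel Inversion

Device $k$ holds a clipped gradient entry $x_k\in[-1,1]$. Following [1], [5], it inverts its channel if the gain exceeds a threshold and is silent otherwise. The activity indicators $A_1,\dots,A_K$ are independent Bernoulli($p$) variables, independent of the data and unknown to the server. The transmission probability $p\in(0,1)$, written $p_b$ in [1], is fixed.

An entry is sent over $n$ real channel uses during which the fading is constant. The I and Q branches of a QAM symbol count as two uses. The server observes $Y$ and estimates $S$, where
$$Y=\sum_{k=1}^K A_k s_k(x_k)+Z,\qquad Z\sim N(0,I_n),\qquad S=\sum_{k=1}^K A_kx_k .$$
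Energy is measured at the receiver. The average transmit energy differs from it by a factor that depends only on $p$ and the fading law. In M-AirComp, $n=1$, $s_k$ is a scaled unbiased quantizer, and the estimate $\hat S$ is linear in $Y$.

Suppose that $\hat S-S$ has mean zero and variance at most $D$ for each active set. As in [1, Lemma 1], $\hat S/(Kp)$ is then an unbiased estimate of the average gradient, with variance at most
$$\frac1{K^2}\Big(\frac1p-1\Big)\sum_k x_k^2+\frac{D}{K^2p^2}.$$
We study the second term. The first comes from partial participation and can be much larger in a single round. However, a silent device knows what it withheld and can send it later, whereas no device knows the receiver's error.

### B. Aggregation Schemes

A scheme consists of measurable encoders $s_k:[-1,1]\to\mathbb R^n$ and an estimator $\hat S(Y)$. All of them may depend on a shared random seed, independent of the data, the activity and the noise. It is an *$(n,E,D)$ scheme* if, for independent uniform inputs $X_k$,
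$$\frac1K\sum_k\mathbb E\|s_k(X_k)\|^2\le E,\qquad \mathbb E(\hat S-S)^2\le D .$$
Our lower bounds need only these averages. Our constructions meet both constraints for every input and every active set.

Asymptotic statements refer to $D\to0$. Implied constants may depend on $p$ and on the constellation parameters, but never on $K$ or $n$.

## III. The Design of Lattice-Coded M-AirComp

### A. Code Design

Fix an even $M$ and a number $c>0$. One branch of $M^2$-QAM is $\sqrt{8c}\,\mathcal A$, where $\mathcal A=\{\pm\frac12,\dots,\pm\frac{M-1}2\}$. Define
$$\Theta=\sum_{z\in\mathbb Z}e^{-cz^2},\qquad \Theta_M=\sum_{z\in\mathcal A}e^{-cz^2},\qquad \nu(z)=\frac{e^{-cz^2}}{\Theta_M},\qquad P=8c\sum_{z\in\mathcal A}z^2\nu(z).$$
The entropy of $\nu$ is $H=\ln\Theta_M+P/8$. We assume that
$$\Gamma:=H-\ln\Theta=\frac P8-\ln\frac{\Theta}{\Theta_M}>0. \tag{1}$$

Li et al. observe that the received constellation depends on whether the number of transmitters is odd or even. Over $\ell$ channel uses, both cases lie in the lattice $\Lambda_0=\mathbb Z^\ell\cup(\mathbb Z+\frac12)^\ell$. We code within a sparse sublattice of $\Lambda_0$ and read out the value by a linear functional. Silence then represents the value zero. Put $\Delta=\sqrt D/4$.

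**Lemma 1.** *For all small $D$, there are $\ell=\frac{3L}{2\Gamma}+O(\ln L)$, a full-rank lattice $\Lambda\subset\Lambda_0$ and $u\in\mathbb R^\ell$ such that:*

*(a) for each $x\in[-1,1]$, some $v(x)\in\Lambda\cap\mathcal A^\ell$ satisfies $8c\|v(x)\|^2\le \ell P+O(1)$ and $|x-\langle u,v(x)\rangle|\le2\Delta$;*

*(b) $\Xi:=\sum_{w\in\Lambda}\langle u,w\rangle^2e^{-c\|w\|^2}\le D/2$.*

*Proof.* See Appendix A. ∎

**Algorithm 1: Lattice-Coded M-AirComp**

1. Each active device sends $\sqrt{8c}\,v(x_k)$ on the first $\ell$ channel uses.
2. On one more use, it sends the residual $(x_k-\langle u,v(x_k)\rangle)/(2\Delta)\in[-1,1]$.
3. The server finds the point $\hat v\in\Lambda$ nearest to $(Y_1,\dots,Y_\ell)/\sqrt{8c}$.
4. It outputs $\hat S=\langle u,\hat v\rangle+2\Delta Y_{\ell+1}$.

The residual prevents the $K$ quantization errors from accumulating. For a fully digital transmitter, it can be sent as one M-AirComp symbol, by unbiased random rounding to at least $1+\sqrt K$ equally spaced levels spanning $[-1,1]$.

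### B. Precision of the Design

**Theorem 1.** *Algorithm 1, with or without rounding of the residual, uses*
$$n=\frac{3}{2\Gamma}L+O(\ln L)\ \text{ channel uses and energy at most }\ \frac{3P}{2\Gamma}L+O(\ln L).$$
*For every $K$, every input and every active set, $\hat S-S$ has mean zero and variance at most $D$. As $M\to\infty$ and then $c\to0$, the two coefficients tend to $3$ and $12$.*

*Proof.* The sum $v=\sum_kA_kv(x_k)$ lies in $\Lambda$. Hence $W=\hat v-v$ is the lattice point nearest to $(Z_1,\dots,Z_\ell)/\sqrt{8c}$, and it is symmetrically distributed. Without rounding,
$$\hat S-S=\langle u,W\rangle+2\Delta Z_{\ell+1}.$$
The event $W=w$ requires the noise to be at least as close to $\sqrt{8c}\,w$ as to $0$, which has probability at most $e^{-c\|w\|^2}$. The variance is therefore at most $\Xi+4\Delta^2\le3D/4$.

Rounding adds independent centered errors of variance at most $1/K$ to the residuals. This adds at most $D/4$.

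In the stated limit, $\Theta$ and $\Theta_M$ are Riemann sums asymptotic to $\sqrt{\pi/c}$, and likewise $P\to4$. By (1), $\Gamma\to1/2$. ∎

## IV. Energy and Spectrum Efficient Aggregation: Formulation and Solutions

### A. Energy Minimization Problem Formulation

Let $E^*(K,n,D)$ be the infimum of $E$ over all $(n,E,D)$ schemes, and let $E^*(K,\infty,D)=\inf_nE^*(K,n,D)$. Orthogonal access with a fixed constellation takes order $L$ channel uses per device. Thus $n=o(KL)$ is the regime in which AirComp saves more than a constant factor in spectrum.

### B. Distinguishability of Codewords

The heuristic of Section I adds up $D^{-1/2}$ error events. A code might try to make these events overlap by giving similar signals to nearby values. We show that accuracy $D$ forbids this: the signals remain distinguishable even at half amplitude.

We use Mourtada's comparison theorem [6, Sec. 4.1]. For a finite Euclidean set $\mathcal T$ and standard Gaussian $Z$, it states that $\mathbb E\max_{a\in \mathcal T}e^{\langle Z,a\rangle-\|a\|^2/2}$ does not increase when $\mathcal T$ is replaced by a 1-Lipschitz image. This expectation equals $|\mathcal T|$ times the average success probability of maximum-likelihood (ML) decoding.

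**Lemma 2.** *Let $J\ge1$ and $g>0$. Suppose that vectors $a_\beta$, $\beta\in\{0,1\}^J$, satisfy*
$$\|a_\beta-a_{\beta'}\|^2\ge4j\ln2+4g$$
*whenever $j$ is the last position at which $\beta$ and $\beta'$ differ. Then their average ML error probability in standard Gaussian noise is at most*
$$\exp\Big(-\frac{g^2}{16(J\ln2+g)}\Big)+\frac J2e^{-g/2}.$$

*Proof.* Put $V_0=0$ and $V_j=2j\ln2+2g$ for $j\ge1$. By the comparison theorem, it suffices to treat the tree code
$$a_\beta=\sum_{j=1}^J\sqrt{V_j-V_{j-1}}\;e_{(j,\beta_j,\dots,\beta_J)},$$
where the vectors $e$ are orthonormal. This code meets the distance bounds with equality.

Let $T_j(\beta)$ be the inner product of the observation with the first $j$ terms of $a_\beta$. For the transmitted word, $T_j(\beta)-V_j$ is a centered Gaussian random walk with final variance $V_J$. By Doob's inequality, it stays above $-g/2$ except with probability at most $e^{-g^2/(8V_J)}$.

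When it does, a competitor $\beta'$ with last differing position $j$ can win only if $T_j(\beta')\ge V_j-g/2$. Since $T_j(\beta')\sim N(0,V_j)$, this has probability at most $e^{-V_j/2+g/2}=2^{-j}e^{-g/2}$. There are $2^{j-1}$ such competitors for each $j$. ∎

### C. Minimum Energy

**Theorem 2.** *If $D\to0$ and $n=o(KL)$, then $E^*(K,n,D)\ge(12-o(1))L$.*

*Proof.* See Appendices B and C. ∎

No relation between $K$ and $D$ is assumed. Combining Theorems 1 and 2 answers our question.

**Corollary 1.** *If $n=o(KL)$ and $\liminf n/L>3$, then*
$$E^*(K,n,D)=(12+o(1))\ln(1/D).$$

One bit of precision divides $D$ by four, and our unit of energy is $N_0/2$. This gives $E_b/N_0=12\ln2$.

The order $L$ of the bandwidth is also necessary. Choose a device with mean energy at most $E$, condition on its being active, and reveal everything except its input and the noise. The rate-distortion bound gives $\frac n2\ln(1+E/n)\ge L/2-O(1)$. Hence $E=O(L)$ forces $n=\Omega(L)$.

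With unlimited spectrum, the server can trade falsely detected devices against missed ones. The next theorem shows exactly how much this helps. Define
$$\kappa=\min\{\ln K,\;L/2\},\qquad \Psi=\sqrt{3L}+\sqrt{2L+2\kappa}.$$

**Theorem 3.** *Uniformly in $K\ge1$,*
$$\Psi^2-O(\sqrt L)\le E^*(K,\infty,D)\le\Psi^2+O(1).$$
*If the server is told the number of active devices, energy $6L+4\kappa+O(1)$ suffices.*

*Proof.* See Appendices B and D. ∎

**Corollary 2.** *For fixed $K$, $E^*(K,\infty,D)\sim(5+2\sqrt6)L$. For $K\ge D^{-1/2}$, $E^*(K,\infty,D)\sim12L$. For every $K$, an unknown number of active devices raises the minimum energy with unlimited spectrum by a factor of at least $3/2-o(1)$.*

*Proof.* The first two claims follow by substitution. Since $3L\ge2L+2\kappa$, expanding the square gives $\Psi^2\ge9L+6\kappa$, which proves the third. ∎

## V. Performance Evaluation

### A. Standard Constellations

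Table I evaluates the leading coefficients of Theorem 1. They are computed from (1), not simulated, and they omit the $O(\ln L)$ terms. Almost nothing is gained beyond 16-QAM.

**Table I. Cost of Algorithm 1.**

| Constellation | $c$ | $P$ | $\Gamma$ | $n/L$ | $E/L$ | Gap to Theorem 2 |
|---|---|---|---|---|---|---|
| QPSK | 2 | 4 | 0.45307 | 3.311 | 13.243 | 0.43 dB |
| 16-QAM | 1 | 3.9072 | 0.48601 | 3.086 | 12.059 | 0.021 dB |
| 64-QAM | 1/2 | 3.9975 | 0.49966 | 3.002 | 12.001 | < 0.001 dB |

### B. Spectrum and Energy Efficiency

For type-based multiple access (TBMA) with $N$ bins and per-bin rounding, [3, Eqs. (11), (37)] give an error on the sum of approximately $K/(3N^2)+\frac23NQ(\sqrt E/2)$ in our units. Here $Q$ is the Gaussian tail function. Optimizing $N$ gives the second row of Table II.

**Table II. Leading-order costs of error $D$.**

| Scheme | Energy | Real channel uses |
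|---|---|---|
| M-AirComp [1] | order $1/D$ | 1 |
| TBMA with rounding [2], [3] | $12L+4\ln K$ | order $\sqrt{K/D}$ |
| Algorithm 1, 16-QAM | $12.06L$ | $3.09L$ |
| Any scheme | at least $12L$ | $o(KL)$ |

Thus TBMA already reaches the coefficient 12 when $\ln K=o(L)$, with bandwidth exponential in $L$. Algorithm 1 removes both that bandwidth and the dependence on $K$.

## VI. Related Works

Truncated channel inversion for FL was studied in [5], and [1] combined it with QAM. Later digital designs use balanced numerals [7], bit slicing [8] and layered lattices [9]. TBMA is due to Mergen and Tong [10]. Martinez-Gost et al. [2], [3] showed that detecting the integer histogram gives exponentially small channel error. Theirs is the closest work on achievability. Appendix D adds a residual symbol and an asymmetric threshold to their scheme, and it uses their ML detector when the count is known. These papers analyze particular transceivers, whereas Theorems 2 and 3 bound all of them.

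The closest converse is Burnashev's single-link theorem [4], reviewed and extended to limited bandwidth in [11]. Our reduction from estimation to detection follows that tradition. Ünsal, Knopp and Merhav [12] give converse bounds for estimating two users' parameters separately over a multiple-access channel. To our knowledge, the optimal exponent for a sum over an unknown active set has not been determined before.

Our construction draws on known tools. These are lattice computation over Gaussian channels [13], averaging over lattices built from linear codes [14], Maxwell–Boltzmann shaping [15], analog transmission of a quantization residual [16], and the squaring argument for covering codes [17].

## VII. Conclusion

When weak devices stay silent, a bit of precision in spectrum-efficient aggregation costs twelve times the Shannon limit $\ln2$, and standard QAM essentially attains this cost.

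The results concern one entry at a time, at high precision, with exact channel inversion. They do not cover joint coding of many entries that share an active set. The lattice is shown to exist, but we give no low-complexity decoder. We also do not know whether $6L+4\kappa$ is optimal for large $K$ when the number of active devices is known.

## Appendix

### A. Proof of Lemma 1

**Random construction.** Let $C$ and $C'$ be large constants. Let $n_0$ be an even integer within $2$ of $\frac{3L}{2\Gamma}+C\ln L$. Choose $J$ with $C'L\le2^J<2C'L$, and put $\ell=n_0+J$. Choose a prime $q$ between $L^7e^L\Theta^\ell$ and twice that number. Since $\ell\le2L/\Gamma$ for large $L$, we can fix $C'$ so that
$$2^{-2^J}<\Delta/(2q). \tag{2}$$

Draw $\alpha$ uniformly from $\mathbb F_q^\ell$ and set
$$\Lambda=\{v\in\Lambda_0:\langle\alpha,2v\rangle\equiv0 \pmod q\}.$$
Let $T\subset\mathcal A^{n_0}$ be a type class whose symbol counts are symmetric under $z\mapsto-z$ and within $O(1)$ of $n_0\nu$. Its words have coordinate sum zero and a common norm $r$, with
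$$8cr^2=n_0P+O(1),\qquad \ln|T|=n_0H-O(\ln L).$$

Put $R_j=2^{J-j}$ for $0\le j\le J$. Draw the coordinates of $u$ independently of each other and of $\alpha$. The first $n_0$ are $N(0,L^4/r^2)$, and $u_{n_0+j}/2$ is uniform on $[-R_j,R_j]$ for $j\ge1$. Then $\mathbb E\|u\|^2=O(L^4)$.

Call $(e,x)\in\Omega_j:=\mathbb F_q\times[-R_j,R_j]$ *covered at stage $j$* if some $v\in T\times\{\pm\frac12\}^j$ satisfies $\langle\alpha,2v\rangle\equiv e$ and $|\langle u,v\rangle-x|\le\Delta$. These inner products use the first $n_0+j$ coordinates. Let $f_j$ be the fraction of $\Omega_j$ that is not covered.

**Most points are covered at stage 0.** Fix $(e,x)\in\Omega_0$, and let $N$ count the words covering it. Since $\langle u,v\rangle\sim N(0,L^4)$ and $x=O(L)$, each word does so with probability $(1-o(1))\omega$, where
$$\omega=\frac{2\Delta}{q\sqrt{2\pi}L^2}.$$
We have $\ln(|T|\omega)=n_0\Gamma-3L/2-O(\ln L)$, which tends to infinity when $C$ is large.

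Two words $v'\ne\pm v$ of $T$ are linearly independent over $\mathbb R$. The $2\times2$ minors of $(2v,2v')$ are integers of size at most $2M^2<q$, so these vectors are also independent modulo $q$. With $\varrho=\langle v,v'\rangle/r^2$, both words therefore cover the point with probability at most $\omega^2/\sqrt{1-\varrho^2}$.

Since $v\pm v'$ are nonzero integer vectors, $1-\varrho^2\ge1/(2r^2)$. Thus
$$\frac1{\sqrt{1-\varrho^2}}\le1+\frac{\varrho^2}{\sqrt{1-\varrho^2}}\le1+\sqrt2\,r\varrho^2 .$$
The average of $\varrho^2$ over $T\times T$ is $1/(n_0-1)$, because $T$ consists of the permutations of a zero-sum vector. It follows that $\mathbb EN^2\le2\mathbb EN+(1+o(1))(|T|\omega)^2$. Chebyshev's inequality gives $\Pr(N=0)=o(1)$ uniformly in $(e,x)$. In particular, $\Pr(f_0\le1/8)\ge1/2$.

**Covering the remaining points.** A point $(e,x)\in\Omega_j$ is uncovered exactly when both points $(e\pm\alpha_{n_0+j},\,x\pm u_{n_0+j}/2)$ are uncovered at stage $j-1$. For uniform $(e,x)$, this pair has density at most $2$ relative to the uniform law on $\Omega_{j-1}^2$. Indeed, its finite part is uniform because $q$ is odd, and its real part is uniform on half of the square.

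The conditional mean of $f_j$ given the earlier coordinates is therefore at most $2f_{j-1}^2$. So $f_j\le4f_{j-1}^2$ with conditional probability at least $1/2$. With probability at least $2^{-J-1}=\Omega(1/L)$, all stages succeed, and then $4f_J\le2^{-2^J}$.

For any $x\in[-1,1]$, the set $\{0\}\times([x-\Delta,x+\Delta]\cap[-1,1])$ fills at least a fraction $\Delta/(2q)$ of $\Omega_J$. By (2), it contains a covered point. The covering word satisfies (a), since each appended symbol has energy $2c\le P$.

**The error sum.** Poisson summation gives $\sum_{z\in\mathbb Z+1/2}e^{-cz^2}\le\Theta$. Hence
$$\Sigma:=\sum_{w\in\Lambda_0}\|w\|^2e^{-c\|w\|^2}=O(L\Theta^\ell).$$
A vector of $\Lambda_0\setminus q\Lambda_0$ lies in $\Lambda$ with probability $1/q$. Nonzero vectors of $\Lambda_0$ have norm at least $1$, so $q\Lambda_0$ contributes at most $q^2e^{-c(q^2-1)}\Sigma\le\Sigma/q$ to this sum. Therefore
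$$\mathbb E\,\Xi\le\frac{2\Sigma}{q}\,\mathbb E\|u\|^2=O(D/L^2).$$
Property (b) fails with probability $O(L^{-2})$, while (a) holds with probability $\Omega(1/L)$. Some choice satisfies both. ∎

### B. Error Sets of an Arbitrary Scheme

Consider an $(n,E,D)$ scheme. For both lower bounds we may assume $E\le12L$. Fix a seed for which the mean energy plus $1/D$ times the mean-squared error is at most $E+1$. The scheme is now deterministic, with mean energy at most $E+1\le13L$ and error at most $13LD$.

A *configuration* $b$ lists the active devices and their values. Write $\sigma(b)$ for its noiseless received signal, $S(b)$ for its sum, and $B$ for the random configuration. A *label* is a pair $i=(k,x)$, with value $x$ and signal $a_i=s_k(x)$. Let $\mu$ be the uniform law on labels, and let $\gamma$ be the law of $Z$.

Fix $\epsilon\in[L^{-1/2},1/6]$. The implied constants below do not depend on $\epsilon$. Define the error sets
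$$F_b=\{z:|\hat S(\sigma(b)+z)-S(b)|\ge\epsilon/8\}.$$
Markov's inequality gives
$$\mathbb E\,\gamma(F_B)\le e^{-L+O(\ln L)}. \tag{3}$$

Let $R(k,x)$ be the mean-squared error given that device $k$ is active with value $x$. Call $i=(k,x)$ *good* if
$$|x|\ge\epsilon,\qquad R(i)\le\frac{13LD}{p\epsilon},\qquad \|a_i\|^2\le E':=\frac{E+1}{1-3\epsilon}.$$
These conditions fail on sets of $\mu$-measure at most $\epsilon$, $\epsilon$ and $1-3\epsilon$. Thus the set $G$ of good labels has $\mu(G)\ge\epsilon$. Note that $E'=E+O(\epsilon L)$ and $E'\le26L$.

**Separation of good labels.** Any good $i=(k,x)$ and $i'=(k',x')$ with $x\ne x'$ satisfy
$$\|a_i-a_{i'}\|^2\ge8L+16\ln|x-x'|-O(\ln L). \tag{4}$$
To prove this for $k\ne k'$, compare "$k$ has value $x$ and $k'$ is silent" with "$k'$ has value $x'$ and $k$ is silent." Their risks are at most $R(i)/(1-p)$ and $R(i')/(1-p)$. For $k=k'$, compare the two values directly.

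Given the other devices, the two output densities are Gaussians at distance $d=\|a_i-a_{i'}\|$, and their minimum has integral $2Q(d/2)$. At every output, the two squared errors sum to at least $(x-x')^2/2$. Therefore
$$(x-x')^2Q(d/2)\le\frac{26LD}{p(1-p)\epsilon}.$$
Now (4) follows from $Q(y)\ge e^{-y^2/2}/(\sqrt{2\pi}(1+y))$ and $d/2\le\sqrt{26L}$.

**Lemma 3.** *Let $0<|\tau|\le1$, $\theta=\min\{4\tau^2,1\}$, $0\le\rho\le\theta L/2$ and $1\le\zeta\le L$. Put $g=8\sqrt{\zeta L}$, and divide $[-1,1]$ into $m=\max\{1,\lfloor e^{\rho-2g}\rfloor\}$ equal cells. Let $F\subset\mathbb R^n$ be measurable and $\lambda>0$. Suppose that at least $\lambda m$ cells contain the value of a good label $i$ with $\Pr(Z+\tau a_i\in F)\ge e^{-\zeta}$. Then*
$$\ln\gamma(F)\ge\ln\lambda+\rho-\frac{\tau^2E}{2}-O\big(\epsilon L+\sqrt{\zeta L}\big).$$

*Proof.* Take one such label from every second qualifying cell. This gives $N$ labels, with $\lambda m/2\le N\le m$, whose values are at least $2/m$ apart. Rank them $0,\dots,N-1$ by value. Let $J\ge0$ be the largest integer with $J2^{J-1}\le N-1$. Then $N/(J+1)\le2^J\le m$.

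For $\beta\in\{0,1\}^J$, keep the label of rank $\sum_j\beta_j(j+1)2^{j-2}$, and call its signal $a_\beta$. The first $j$ weights sum to $j2^{j-1}$. Hence two strings whose last differing position is $j$ have ranks at least $2^{j-1}$ apart, and values at least $2^j/m$ apart.

Suppose that $J\ge1$. Then $j\ln2\le\ln m\le\theta L/2-2g$, and (4) gives
$$\begin{aligned}
\tau^2\|a_\beta-a_{\beta'}\|^2
&\ge4\theta\big(L/2-(\ln m-j\ln2)\big)-O(\ln L)\\
&\ge4\big(\theta L/2-\ln m+j\ln2\big)-O(\ln L)\ \ge\ 4j\ln2+4g .
\end{aligned}$$
Also $J\ln2+g\le L/2$. By Lemma 2, the signals $\tau a_\beta$ have disjoint decoding regions $\mathcal D_\beta$ with average error at most
$$e^{-8\zeta}+Le^{-4\sqrt{\zeta L}}\le e^{-\zeta}/2 .$$
For $J=0$ there is a single region and no error. In both cases, the numbers $\pi_\beta=\Pr(Z+\tau a_\beta\in F\cap\mathcal D_\beta)$ have average at least $e^{-\zeta}/2$.

The event $\langle Z,\tau a_\beta\rangle>3\sqrt{\zeta E'}$ has probability at most $e^{-9\zeta/2}\le e^{-\zeta}/4$. A change of measure therefore gives
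$$\begin{aligned}
\gamma(F\cap\mathcal D_\beta)
&=\mathbb E\Big[\mathbf 1\{Z+\tau a_\beta\in F\cap\mathcal D_\beta\}\,e^{-\langle Z,\tau a_\beta\rangle-\tau^2\|a_\beta\|^2/2}\Big]\\
&\ge\big(\pi_\beta-e^{-\zeta}/4\big)\,e^{-\tau^2E'/2-3\sqrt{\zeta E'}}.
\end{aligned}$$
Sum over $\beta$, and use $2^J\ge\lambda m/(2L)$ and $\ln m\ge\rho-2g-\ln2$. ∎

**A coupling.** Both lower bounds use the following experiment. Draw $i=(k,x)\sim\mu$, and draw $B^-$ from the law of $B$ given that $k$ is silent. Obtain $B^+$ by activating $k$ with value $x$. Then
$$\sigma(B^+)=\sigma(B^-)+a_i,\qquad S(B^+)=S(B^-)+x. \tag{5}$$

### C. Proof of Theorem 2

Keep $\epsilon$ fixed, and let $Y^\pm=\sigma(B^\pm)+Z$. The law of each $B^\pm$ is at most $1/(p(1-p))$ times that of $B$. By (3), both estimates $\hat S(Y^\pm)$ are within $\epsilon/8$ of their targets with probability $1-o(1)$.

If this happens and $i$ is good, the two estimates differ by at least $3\epsilon/4$. The estimate at the midpoint of $Y^-$ and $Y^+$ then differs from one of them by at least $\epsilon/4$. Thus, for one choice of sign, $(i,Y^\pm)$ lies in
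$$\mathcal M=\{(i,y): i\in G,\ |\hat S(y\mp a_i/2)-\hat S(y)|\ge\epsilon/4\}$$
with probability at least $\epsilon/3$. Fix that sign.

We now use the bandwidth constraint to make $i$ independent of the output. Let $I^\pm$ be the relative entropy of the law of $(i,Y^\pm)$ with respect to $\mu\otimes P_Y$. The device states $U_k=(A_k,A_kX_k)$ are independent, and the covariance of $\sigma(B)$ has trace at most $13KL$. Hence
$$pI^++(1-p)I^-=\frac1K\sum_kI(U_k;Y)\le\frac{I(B;Y)}K\le\frac n{2K}\ln\Big(1+\frac{13KL}n\Big)=o(L).$$
Data processing for the indicator of $\mathcal M$ gives
$$(\mu\otimes P_Y)(\mathcal M)\ge\exp\big(-3(I^\pm+\ln2)/\epsilon\big)=e^{-o(L)}.$$

Now let $i$, $B$ and $Z$ be independent. If $(i,\sigma(B)+Z)\in\mathcal M$ and $Z\notin F_B$, then $Z\mp a_i/2\in F_B$. By (3), there is $\zeta=o(L)$ with $\zeta\ge1$ and
$$\Pr\big(i\in G,\ Z\mp a_i/2\in F_B\big)\ge3e^{-\zeta}.$$
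Averaging twice shows that, with probability at least $e^{-\zeta}$ over $B$, the good labels with $\Pr_Z(Z\mp a_i/2\in F_B)\ge e^{-\zeta}$ have $\mu$-measure at least $e^{-\zeta}$. Their values meet at least a fraction $e^{-\zeta}$ of the cells.

Apply Lemma 3 with $\tau=\mp1/2$, $\rho=L/2$ and $\lambda=e^{-\zeta}$. Comparing with (3) gives
$$-L\ge\frac L2-\frac E8-O(\epsilon L)-o(L).$$
Letting $\epsilon\to0$ proves the theorem. ∎

### D. Proof of Theorem 3

**Lower bound.** Take $\epsilon=L^{-1/2}$, $\zeta=1$, $\eta=p(1-p)\epsilon/8$ and $t=\sqrt{3L}/\Psi$. Then $1/2\le t\le0.6$.

In the coupling (5), the observation $\sigma(B^-)+ta_i+Z$ equals $\sigma(B^+)-(1-t)a_i+Z$. For good $i$, its estimate cannot be within $\epsilon/8$ of both targets. So at least one of the following holds:
$$\text{(I)}\ \ \Pr\nolimits_Z(Z+ta_i\in F_{B^-})\ge\tfrac12,\qquad
\text{(II)}\ \ \Pr\nolimits_Z\big(Z-(1-t)a_i\in F_{B^+}\big)\ge\tfrac12 .$$
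One of these occurs together with $i\in G$ with probability at least $\epsilon/2$.

*Case I: a silent device is counted.* Let $\phi(b)$ be the $\mu$-measure of the good labels with $\Pr(Z+ta_i\in F_b)\ge1/2$. Then $\mathbb E\phi(B)\ge(1-p)\epsilon/2\ge4\eta$, so $\phi(B)\ge\eta$ with probability at least $\eta$. Apply Lemma 3 with $\tau=t$, $\rho=L/2$ and $\lambda=\eta$. Comparing with (3) gives
$$t^2E\ge3L-O(\sqrt L).$$

*Case II: an active device is missed.* Let $K\psi(b)$ count the active devices of $b$ whose labels are good and satisfy $\Pr(Z-(1-t)a_i\in F_b)\ge1/2$. Then $\mathbb E\psi(B)\ge p\epsilon/2\ge4\eta$, so $\psi(B)\ge\eta$ with probability at least $3\eta$.

We apply Lemma 3 with $\tau=-(1-t)$ and $\rho=\kappa$. This is allowed because $\Psi^2\le12L$ gives
$$\frac{\theta L}2=\frac{2L(2L+2\kappa)}{\Psi^2}\ge\frac{L+\kappa}3\ge\kappa .$$
Here $m\le K$. If $N_j$ counts the active values in cell $j$, then $\mathbb E\sum_jN_j^2\le K+K^2/m\le2K^2/m$. With probability at least $2\eta$, we therefore have both $\psi(B)\ge\eta$ and $\sum_jN_j^2\le2K^2/(m\eta)$. By Cauchy–Schwarz, the counted devices then meet at least $\eta^3m/2$ cells. Lemma 3 and (3) give
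$$(1-t)^2E\ge2L+2\kappa-O(\sqrt L).$$

By the choice of $t$, both cases give $E\ge\Psi^2-O(\sqrt L)$.

**Upper bound.** Divide $[-1,1]$ into $m=\lceil2e^{L/2}\rceil$ equal cells with centers $\xi_j$. A device with $x$ in cell $j$ sends amplitude $a$ on channel use $j$. It also sends $m(x-\xi_j)\in[-1,1]$ on use $m+1$. Thus $Y_j=aN_j+Z_j$ for $j\le m$. The server estimates the counts $N_j$ and outputs
$$\hat S=\sum_j\xi_j\hat N_j+Y_{m+1}/m .$$
The noise on the last use is independent of the count errors and contributes at most $D/4$.

For a large constant $C$, set
$$a_0=\sqrt{3L+C},\qquad a_1=\sqrt{2L+2\kappa+C},\qquad a=a_0+a_1.$$
Let $\hat N_j=0$ if $Y_j<a_0$, and otherwise let $\hat N_j$ be the integer nearest to $Y_j/a$. An error in an empty cell requires $Z_j\ge a_0$. An error in an occupied cell requires $|Z_j|\ge a_1$, since $a_1\le a/2$. In all cases $|\hat N_j-N_j|\le1+|Z_j|/a$. Consequently,
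$$V:=\sum_j\mathbb E(\hat N_j-N_j)^2=O\big(me^{-a_0^2/2}+\min\{K,m\}e^{-a_1^2/2}\big)=O(e^{-C/2}D).$$
For a fixed configuration, the count errors are independent and integer-valued. They therefore contribute at most $V+V^2$, which is at most $D/2$ for large $C$. The energy is at most $a^2+1=\Psi^2+O(1)$.

**Known number of active devices.** Use the same signals with $a^2=6L+4\kappa+C$. Decode to the nearest nonnegative integer histogram with the correct total. An error vector $w$ has coordinate sum zero and is negative only on occupied cells. Hence at most $(m\min\{K,m\})^j$ error vectors have $\|w\|_1=2j$. Each has probability at most $e^{-a^2\|w\|^2/8}\le e^{-a^2j/4}$, and each changes the sum by at most $2j$. Their total contribution is at most
$$\sum_{j\ge1}4j^2\big(m\min\{K,m\}e^{-a^2/4}\big)^j\le D/2$$
for large $C$. ∎
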